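# The Metric Entropy of Deep ReLU Networks with Bounded Path Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the metric entropy of ReLU networks with $L$ hidden layers, unlimited width and bounded path norm. The result holds at every depth, in every input dimension $d$ and in every $L^p$ norm. The entropy grows like $\epsilon^{-\alpha_L}$, where $\alpha_1=2d/(d+3)$ and $\alpha_{L+1}=2d/(d+4-2\alpha_L)$ for $d\ge3$. A different explicit formula holds in the plane. For $d\ge2$ the exponent was previously known only for one hidden layer. It increases strictly with depth, so every depth is separated in norm from the next. We also obtain the optimal exponents for regression over these classes and, when $d\ge3$, for approximating Hölder functions under a norm constraint.

## 1 Introduction

Neural networks are often so wide that counting parameters says little about their capacity. A standard alternative is to leave the width free and bound the size of the weights (Bartlett, 1998). For ReLU networks, an $\ell_1$ bound on the weights entering each neuron is equivalent, after rescaling, to a bound on the path norm (Neyshabur et al., 2015).

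The statistical complexity of such a class is governed by its metric entropy, the logarithm of its covering number. With one hidden layer and $d$ inputs, the entropy at accuracy $\epsilon$ has order $\epsilon^{-2d/(d+3)}$ (Siegel and Xu, 2024). With more layers, existing results place the exponent between $2d/(d+3)$ and $\min\{2,d/2\}$. Neither end of this range depends on the depth. These bounds therefore do not tell us whether an additional layer enlarges the class by more than a constant factor.

In this work we find the exponent at every depth. We then use it to study depth separation, approximation and regression.

### 1.1 Related work

Rademacher bounds that are independent of width were proved by Neyshabur et al. (2015) and Golowich et al. (2018). Barron and Klusowski (2019) obtained entropy bounds of order $\epsilon^{-2}$ by sampling paths. The bound $\epsilon^{-d/2}$ follows from Bronshtein (1976), because these networks are differences of Lipschitz convex functions. For a fixed finite architecture, Ou and Bölcskei (2024) give tight covering numbers, which grow with the width.

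The shallow case is well understood. Ma et al. (2022) and Siegel (2023) extended the $L^2$ result of Siegel and Xu to the uniform norm, up to logarithms. Parhi and Nowak (2023) found the regression rate, and Yang and Zhou (2023) studied approximation of Hölder functions. For deep norm-constrained networks, Jiao et al. (2023) proved upper and lower approximation bounds with a polynomial gap between them.

E and Wojtowytsch (2020) introduced the increasing sequence of Banach spaces defined by the path norm. For $d=1$, depth does not enlarge these spaces (Nakhleh and Nowak, 2026). In higher dimension, one hidden layer is separated in norm from two (Ongie et al., 2020; E and Wojtowytsch, 2022; Parkinson et al., 2024). We know of no earlier proof that the spaces keep growing at all depths.

### 1.2 Our contributions

1. We determine the entropy exponent for all $d,L\ge1$ and $1\le p\le\infty$. For $d,L\ge2$, this improves both the known upper bound and the known lower bound by a power of $\epsilon$.
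2. We prove that the hierarchy of path-norm spaces is strict at every depth when $d\ge2$, with a polynomial separation in norm.
3. We find the minimax exponent for regression. For $d\ge3$ we also find the optimal exponent for norm-constrained approximation of Hölder functions.

**Table 1.** Entropy bounds in fixed dimension $d\ge2$, with logarithms omitted.

| Paper | Hidden layers | Norm | Exponent | Exponent sharp |
|---|---|---|---|---|
| Bronshtein (1976), via convexity | any | $L^\infty$ | $d/2$ | no |
| Barron and Klusowski (2019) | any | $L^2$ | $2$ | no |
| Siegel and Xu (2024) | one | $L^2$ | $2d/(d+3)$ | yes |
| Ma et al. (2022), Siegel (2023) | one | $L^\infty$ | $2d/(d+3)$ | yes |
| This paper | any | all $L^p$ | $\alpha_L$ | yes |

Section 2 defines the classes and records their structure. Section 3 states the entropy theorem, and Section 4 carries it to other networks. Section 5 gives the applications, and Section 6 lists what remains open. The proofs are in the Appendix.

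## 2 Neural networks with bounded path norm

Let $\Omega=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. A network with $L$ hidden layers is a real-valued function
$$f(x;\theta)=\mathcal A_{L+1}\circ\sigma\circ\mathcal A_L\circ\cdots\circ\sigma\circ\mathcal A_1(x),$$
where the $\mathcal A_l$ are affine maps and $\theta$ collects their weights and biases.

**Definition 1 (Path norm).** Replace every parameter by its absolute value and evaluate the network at $(1,\dots,1)$. The result is the path norm of $\theta$. Let $\mathcal F_L$ be the set of functions computed with $L$ hidden layers, arbitrary finite widths and path norm at most one.

Rescaling neurons gives the following standard description (Neyshabur et al., 2015; E and Wojtowytsch, 2020).

**Proposition 1 (Normal form).** *We have $\mathcal F_0=\{w\cdot x+b:\|w\|_1+|b|\le1\}$ and*
$$\mathcal F_{L+1}=\Big\{\sum_{i=1}^n a_i\sigma(f_i):\ n\ge1,\ f_i\in\mathcal F_L,\ \sum_i|a_i|\le1\Big\}.$$

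Hence every $f\in\mathcal F_L$ is 1-Lipschitz on $(\mathbb R^d,\|\cdot\|_\infty)$ and satisfies $|f(x)|\le\max\{1,\|x\|_\infty\}$. Since $\sigma\circ\sigma=\sigma$, we also have $\mathcal F_L\subset\mathcal F_{L+1}$ for $L\ge1$.

The closure $\overline{\mathcal F}_L$ in $C(\Omega)$ is compact, convex and symmetric. It is therefore the unit ball of a Banach space $\mathcal W_L$, whose norm we write as $\|\cdot\|_{(L)}$. We have $\|1\|_{(L)}\le1$ and $\|\sigma(f)\|_{(L+1)}\le\|f\|_{(L)}$. For a complex-valued function, we add the norms of its real and imaginary parts.

The upper bounds rest on a quantitative form of the fact that differences of convex functions are closed under composition (Hartman, 1959).

**Proposition 2 (Convex control).** *For each $f\in\mathcal F_L$ there is a convex $2^L$-Lipschitz function $U$ on $\mathbb R^d$ such that $U+f$ and $U-f$ are convex.*

We call $U$ a *control* of $f$. The lower bounds rest on multiplication by polarization, as in Yarotsky (2017) and Jiao et al. (2023).

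**Proposition 3 (Products).** *Let $L\ge1$, $n\ge2$ and $V\ge1$. If complex-valued functions $u_1,\dots,u_n$ satisfy $\|u_i\|_\infty\le A_i$ and $\|u_i\|_{(L)}\le VA_i$, then*
$$\|u_1\cdots u_n\|_{(L+1)}\le C_nVA_1\cdots A_n .$$

With one more layer, the factor $V$ is thus paid only once for the whole product.

## 3 Covering numbers

**Definition 2 (Covering number).** $\mathcal N(\mathcal F,\epsilon,\|\cdot\|)$ is the least number of closed balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal F$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Passing from $\mathcal F_L$ to its closure does not change these numbers.

### 3.1 Deep feed-forward networks

Set $\alpha_1=2d/(d+3)$ and
$$\alpha_L=\frac12\quad(d=1),\qquad \alpha_L=1-\frac1{2^{L+2}-3}\quad(d=2),\qquad \alpha_{L+1}=\frac{2d}{d+4-2\alpha_L}\quad(d\ge3).$$
We also write $s_L=d/\alpha_L$.

**Theorem 1 (Metric entropy at every depth).** *For all $d,L\ge1$ there are $c,C>0$ such that, for $1\le p\le\infty$ and $0<\epsilon\le c$,*
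$$c\,\epsilon^{-\alpha_L}\le\log\mathcal N(\mathcal F_L,\epsilon,\|\cdot\|_p)\le C\,\epsilon^{-\alpha_L}\log^C(1/\epsilon).$$

For path norm at most $V$, replace $\epsilon$ by $\epsilon/V$.

**Table 2.** Values of the exponent.

| $d$ | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ | $\lim_L\alpha_L$ |
|---|---|---|---|---|
| 2 | 4/5 | 12/13 | 28/29 | 1 |
| 3 | 1 | 6/5 | 30/23 | 3/2 |
| 4 | 8/7 | 7/5 | 20/13 | 2 |
| 5 | 5/4 | 20/13 | 130/77 | 2 |

We outline where the recursion for $d\ge3$ comes from. A bounded function of frequency $m$ costs about $m^{s_L}$ at depth $L$, while a plane wave of frequency $M$ costs only $M^2$. When $m^{s_L}=M^2$, Proposition 3 multiplies the two at the same order of cost. Adding $(M/m)^d$ such products, each of amplitude $(M/m)^{-d/2}$, fills all frequencies up to $M$. The total cost is $(M/m)^{d/2}M^2=M^{s_{L+1}}$.

For the upper bound, we interpolate the network on about $M^d$ nodes adapted to its control. At every input, the weighted average of the interpolation errors of the last-layer neurons is then $O(M^{-2})$. Combining this with the entropy at the previous depth limits the number of points that the remainder can shatter.

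### 3.2 Comparison with existing results

For $d\ge3$, the map $\alpha\mapsto2d/(d+4-2\alpha)$ is increasing on $[0,2]$, and
$$\frac{2d}{d+4-2\alpha}-\alpha=\frac{2(2-\alpha)(d/2-\alpha)}{d+4-2\alpha}.$$
Its two fixed points are the two earlier upper exponents, $2$ and $d/2$. Together with the formula for $d=2$, this gives
$$\alpha_1<\alpha_2<\cdots,\qquad \alpha_L\to\min\{2,d/2\}\qquad(d\ge2).$$
So the earlier upper exponent is approached as the depth grows, but no finite depth attains it. In particular $\alpha_L<2$ and $s_L>2$ for $d\ge2$.

## 4 Extension to other networks

### 4.1 Convolutional and residual networks

Consider a ReLU network on a directed acyclic graph, with path norm at most one and at most $L\ge1$ hidden neurons on each path. The identity $t=\sigma(t)-\sigma(-t)$ gives $\mathcal F_0\subset2\mathcal F_1$. Induction along the graph then places the network in $2\mathcal F_L$. Allowing skip connections therefore leaves the exponent unchanged. The upper bound also applies to every subclass with shared weights.

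### 4.2 Other activations

Suppose the activation is Lipschitz and its derivative has locally bounded variation. Examples are sigmoid, tanh and GELU. On a bounded interval, such a function is a constant plus $\int\sigma(t-b)\,d\mu(b)$ for a finite signed measure $\mu$. If the weights and bias entering each neuron, including the output, have bounded $\ell_1$ norm, induction shows that the network lies in a fixed multiple of $\overline{\mathcal F}_L$. The upper bound of Theorem 1 follows.

For leaky ReLU, $\varrho(t)=\max\{t,at\}$ with $0<a<1$, the lower bound holds as well. This follows from homogeneity and the identity $\sigma(t)=(\varrho(t)+a\varrho(-t))/(1-a^2)$.

### 4.3 Weight decay

If $\|\theta\|_2\le B$ with $B\ge1$, then Cauchy–Schwarz at each layer bounds the path norm by $(\sqrt d+L+1)B^{L+1}$. The upper bound of Theorem 1 thus applies under this constraint too.

## 5 Implications for approximation and generalization

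We first compare consecutive depths.

**Theorem 2 (Depth separation in norm).** *Let $d\ge2$, $L\ge1$ and $0<\eta<\alpha_{L+1}/\alpha_L-1$. For all sufficiently small $\epsilon$ there is $f\in\mathcal F_{L+1}$ such that every network $g$ with $L$ hidden layers and $\|f-g\|_1\le\epsilon$ has path norm greater than $\epsilon^{-\eta}$, whatever its width. Moreover,*
$$\mathcal W_1\subsetneq\mathcal W_2\subsetneq\mathcal W_3\subsetneq\cdots.$$

For $d\ge3$, the number $s_L$ is also the threshold of smoothness above which every function has finite norm at depth $L$.

**Theorem 3 (Hölder functions).** *Let $d\ge3$ and $L\ge1$. If $\beta>s_L$, then $C^\beta(\Omega)$ embeds continuously in $\mathcal W_L$. If $0<\beta<s_L$ and $1\le p\le\infty$, then as $V\to\infty$,*
$$\sup_{\|f\|_{C^\beta}\le1}\ \inf_{g\in V\mathcal F_L}\|f-g\|_p=V^{-\beta/(s_L-\beta)+o(1)}.$$

Jiao et al. (2023) proved the upper bound $V^{-\beta/(d+1)}$ and, for $\beta<d/2$, the lower bound $V^{-\beta/(d/2-\beta)}$. Yang and Zhou (2023) obtained $V^{-\beta/(s_1-\beta)}$ with one hidden layer. Theorem 3 closes the polynomial gap at each depth.

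Finally, suppose we observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f(X_i)+\xi_i$. Here $f\in\overline{\mathcal F}_L$, the $X_i$ have law $\mu$ on $\Omega$, and the $\xi_i$ are standard normal and independent of the inputs.

**Theorem 4 (Regression).** *The least squares estimator over $\overline{\mathcal F}_L$ satisfies*
$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le n^{-2/(2+\alpha_L)+o(1)}$$
*uniformly in $f$ and $\mu$. When $\mu$ is uniform, every estimator has worst-case risk at least $c\,n^{-2/(2+\alpha_L)}$.*

At every fixed depth and dimension, this is polynomially faster than the rate $n^{-1/2}$ given by global Rademacher bounds.

## 6 Conclusion

We determined the entropy exponent of path-norm-bounded ReLU networks at every depth. From it we derived a strict depth hierarchy and optimal exponents for approximation and regression.

The upper bound contains logarithmic factors that may be unnecessary, and we have not tracked how the constants depend on $d$ and $L$. Theorem 3 does not cover $d=2$. For weight decay we prove only an upper bound, and the exact exponent of that class may be smaller.

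# Appendix

Appendix A proves the propositions and theorems. Appendix B contains the lemmas they use.

Constants $c,C$ may change between lines. They depend only on $d$, $L$ and any fixed exponents. We write $A\lesssim B$ for $A\le C\ell^CB$, where $\ell$ is a logarithm specified in each proof. We write $A\asymp B$ for $cB\le A\le CB$. The Euclidean norm is $|\cdot|$, and
$$H_L(\epsilon)=\log\mathcal N(\mathcal F_L,\epsilon,\|\cdot\|_\infty).$$
The centers of a cover can be moved into the covered set by doubling the radius. It therefore suffices to prove the upper bound of Theorem 1 for $p=\infty$ and the lower bound for $p=1$.

## A Proofs of the theorems

### A.1 Proofs of Propositions 1–3

*Proposition 1.* Write a network with $L+1$ hidden layers as $\sum_i a_i\sigma(f_i)+b$. Its path norm is $\sum_i|a_i|P_i+|b|$, where $P_i$ is the path norm of the subnetwork $f_i$. If $P_i=0$, then $f_i=0$. Otherwise $a_i\sigma(f_i)=a_iP_i\,\sigma(f_i/P_i)$. Together with $b=b\sigma(1)$, this gives one inclusion. For the other, place the subnetworks side by side. ∎

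*Proposition 2.* For $L=0$ take $U=0$. If $U$ controls $f$, then $U+\sigma(f)=\max\{U+f,U\}$ is convex. Hence $2U+\sigma(f)$ controls $\sigma(f)$. If $U_i$ controls $\sigma(f_i)$, then $\sum_i|a_i|U_i$ controls $\sum_i a_i\sigma(f_i)$. By induction, the Lipschitz constant at depth $L$ is at most $2^L-1$. ∎

*Proposition 3.* By scaling and by expanding into real and imaginary parts, we may assume that the $u_i$ are real and $A_i=1$. Polarization gives
$$u_1\cdots u_n=\frac{n^n}{2^nn!}\sum_{\zeta\in\{\pm1\}^n}\zeta_1\cdots\zeta_n\,w_\zeta^n,\qquad w_\zeta=\frac1n\sum_i\zeta_iu_i.$$
Here $|w_\zeta|\le1$ and $\|w_\zeta\|_{(L)}\le V$. For $|t|\le1$,
$$t^n=n(n-1)\int_0^1b^{n-2}\big[\sigma(t-b)+(-1)^n\sigma(-t-b)\big]\,db.$$
Substitute $t=w_\zeta$ and use $\|\sigma(\pm w_\zeta-b)\|_{(L+1)}\le2V$. The Riemann sums converge uniformly, so the bound passes to the integral. ∎

### A.2 Proof of Theorem 1: upper bound for $d\ne2$

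Let $\ell=\log(2/\epsilon)$. We use the barycentric operators of Lemma 1. If $U$ controls $\varphi$, then Jensen's inequality for $U\pm\varphi$ shows that every such operator $I$ satisfies
$$|\varphi-I\varphi|\le IU-U\quad\text{on }\Omega.\tag{1}$$

By (1) and Lemma 1, each $f\in\mathcal F_L$ is within $CM^{-2}$ of $If$ for some $I\in\mathcal I_M$. Taking $M\asymp\epsilon^{-1/2}$ and rounding the node values gives $H_L(\epsilon)\lesssim\epsilon^{-d/2}$. This settles $d=1$.

For $d\ge3$ we prove the following induction step. Subtracting a local approximation before randomizing is a device from the shallow theory (Bourgain and Lindenstrauss, 1988; Siegel and Xu, 2024).

**Claim.** *Suppose that $H_L(t)\le Ct^{-\alpha}\log^C(2/t)$ for $0<t\le1$, where $\alpha=0$ or $1\le\alpha\le2$. Put $\kappa=3/2$ if $\alpha=0$, and $\kappa=2-\alpha$ otherwise. Then $H_{L+1}(\epsilon)\lesssim\epsilon^{-\alpha'}$, where $\alpha'=2d/(d+2\kappa)$.*

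The class $\mathcal F_0$ satisfies the hypothesis with $\alpha=0$. For $d\ge3$ we have $1\le\alpha_L<2$ for all $L\ge1$. So the claim implies the upper bound.

**Step 1. Splitting the class.** Let $M=\max\{M_0,\lceil\epsilon^{-\alpha'/d}\rceil\}$, where $M_0$ is a large constant, and let $h=1/M$. Apply Lemma 1 with $K=2^{L+1}$. For $I\in\mathcal I_M$ and $g\in\mathcal F_L$, put
$$r_g=\sigma(g)-I\sigma(g).$$
Since $\sigma(g)$ is 1-Lipschitz, Lemma 1(a) gives $\|r_g\|_\infty\le Ch\le1$.

Let $\mathcal G_I$ consist of the functions that have a representation $f=\sum_i a_i\sigma(f_i)$ as in Proposition 1 with
$$\sum_i|a_i|\,|r_{f_i}(x)|\le Ch^2\quad\text{for every }x\in\Omega.\tag{2}$$
These classes cover $\mathcal F_{L+1}$. To see this, take controls $U_i$ of $\sigma(f_i)$, choose $I$ by Lemma 1(b) for $\sum_i|a_i|U_i$, and apply (1) to each term. There are at most $\exp(CM^d\log M)$ classes. We now fix one of them.

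**Step 2. Bounding shattered sets.** Choose $X\subset\Omega$ with $|X|\le(2/\epsilon)^d$ such that every point of $\Omega$ is within $\ell_\infty$ distance $\epsilon$ of $X$. Let
$$T=\{(f-If)|_X:f\in\mathcal G_I\}\subset[-1,1]^X.$$
Suppose that $S\subset X$ is $(\epsilon/4)$-shattered by $T$.

The nodes of $I$ lie in $[-B,B]^d$. Composition with $x\mapsto B(2x-\mathbf 1)$ maps $\mathcal F_L$ into $3B\mathcal F_L$, as one checks for $L=0$ and then by homogeneity. The map $g\mapsto r_g$ is 2-Lipschitz for the uniform norm on $[-B,B]^d$. Hence $\mathcal R=\{r_g|_S:g\in\mathcal F_L\}$ has a $t$-cover of log-cardinality at most $H_L(t/(6B))$.

Apply Lemma 3 to $\mathcal R$, with a dyadic $\tau\in(\epsilon/48,\epsilon/24]$ and $E_t=C\ell^Ct^{-\alpha}$. Let $\zeta$ be the resulting sign vector. For $f\in\mathcal G_I$, sum the bounds for the $r_{f_i}$ with weights $|a_i|$ and use Cauchy–Schwarz. This gives
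$$|\langle\zeta,f-If\rangle|\le\frac{\epsilon|S|}8+30\sum_t t\sqrt{E_t\bar n_t},\qquad \bar n_t=\sum_i|a_i|\,n_t(r_{f_i}).$$
By (2), $\bar n_t\le|S|\min\{1,Ch^2/t\}$. Also $\bar n_t=0$ for $t>Ch$. The shattering inequality (8) now yields
$$\epsilon\sqrt{|S|}\lesssim\sup_{0<t\le Ch}t^{1-\alpha/2}\min\{1,ht^{-1/2}\}.$$

If $1\le\alpha\le2$, the expression on the right is nondecreasing for $t\le h^2$ and nonincreasing afterwards. Its maximum is $h^{2-\alpha}$. If $\alpha=0$, it is at most $Ch^{3/2}$. In both cases
$$|S|\lesssim h^{2\kappa}\epsilon^{-2}\le\epsilon^{-\alpha'}.$$

**Step 3. Assembling the cover.** By Lemma 2, $T$ has an $\epsilon$-cover of log-cardinality $\lesssim\epsilon^{-\alpha'}$. The function $If$ is determined to within $\epsilon$ by rounding at most $CM^d$ bounded node values. The choice of $I$ and of these values has log-cardinality $\lesssim M^d\le C\epsilon^{-\alpha'}$.

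We obtain a $2\epsilon$-cover of $\mathcal F_{L+1}|_X$ of the required size. Two members of $\mathcal F_{L+1}$ in the same ball differ by at most $6\epsilon$ on $\Omega$, because both are 1-Lipschitz. Rescaling $\epsilon$ proves the claim. ∎

### A.3 Proof of Theorem 1: upper bound for $d=2$

In the plane $\alpha_L<1$, so the largest residuals dominate the estimate above. We improve it by using the fact that they occur on few squares.

For $m$ a power of two, let $\Gamma_m=\Omega\cap(\mathbb Z/m)^2$, and let $\Pi_m$ be piecewise bilinear interpolation on this grid. We call the closed cells of the grid *$m$-squares*. Put
$$D_1f=f|_{\Gamma_1},\qquad D_mf=(f-\Pi_{m/2}f)|_{\Gamma_m}\quad(m\ge2).$$
For $f\in\mathcal F_L$,
$$\Pi_Mf=\sum_{m\le M}\Pi_mD_mf,\qquad\|f-\Pi_Mf\|_\infty\le\frac1M,\qquad\|D_mf\|_\infty\le\frac1m.\tag{3}$$
Define
$$\Delta_L(m)=\max_{S\subset\Gamma_m}\ \min_{\zeta\in\{\pm1\}^S}\ \sup_{f\in\mathcal F_L}|\langle\zeta,D_mf\rangle|.$$
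Let $\gamma_L=1/(2^{L+1}-2)$. Then $\gamma_1=1/2$, $\gamma_{L+1}=\gamma_L/(2+2\gamma_L)$ and $s_L=2+\gamma_L$. We prove by induction on $L\ge1$ that
$$\Delta_L(m)\le Cm^{-\gamma_L}\log^C(2m)\qquad(m\ge2).\tag{4}$$

**Step 1. A local entropy bound.** Assume (4) at depth $L$, and let $A$ be a union of at most $J\ge1$ $m$-squares. We show that, for $0<t\le1$,
$$\log\mathcal N(\mathcal F_L|_A,t,\|\cdot\|_\infty)\le C\Big(J+\frac{m^{-\gamma_L}}t\Big)\log^C\frac{2m}t.\tag{5}$$
Let $M'$ be the least power of two that is at least $\max\{m,2/t\}$, and let $k=1+\log_2M'$. By (3), it suffices to approximate each of the $k$ functions $\Pi_{m'}D_{m'}f$, $m'\le M'$, to within $t/(2k)$ on $A$.

For $m'\le m$, at most $4J$ entries of $D_{m'}f$ matter on $A$, and we round them. For $m'>m$, inequality (8) gives
$$\operatorname{fat}_{t/(8k)}(D_{m'}\mathcal F_L)\le8k\,\Delta_L(m')/t.$$
Lemma 2 and (4) now give (5).

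**Step 2. The induction.** Fix a power of two $M\ge2$ and a set $S\subset\Gamma_M$. Let $\ell=\log(2M)$ and $\tau=M^{-3}$. We apply Lemma 3 to
$$\mathcal R=\{D_M\sigma(g)|_S:g\in\mathcal F_L\}.$$
For $r\in\mathcal R$, Lemma 4 with $m=M$ gives $n_t(r)\le C/t$. By (3), $n_t(r)=0$ for $t\ge1/M$. A bound on $|\langle\zeta,r\rangle|$ passes to absolutely convex combinations. Hence
$$\Delta_{L+1}(M)\le\frac CM+C\sum_{\tau\le t<1/M}\sqrt{tE_t},\tag{6}$$
provided the $E_t$ satisfy the hypothesis of Lemma 3 for every $S$.

For $L=0$ we may take $E_t\lesssim1$, which proves (4) at depth one. Now let $L\ge1$ and $\gamma=\gamma_L$. Choose a power of two $m\le M$ with $m\asymp M^{1/(1+\gamma)}$.

Given $r\in\mathcal R$, let $A$ be the union of the $m$-squares that meet $\{|r|>t\}$. By Lemma 4 there are at most $J=\lfloor Cm/(Mt)\rfloor$ such squares. So there are at most $(m^2+1)^J$ choices of $A$.

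The values of $r$ on $A$ depend, in a 2-Lipschitz way, on the values of $g$ on $A$ and its neighboring squares. These are at most $9J$ squares. For each nonempty $A$, use (5) to cover the possible restrictions $r|_A$ to within $t$. In each center, set to zero the entries outside $A$ and the entries of modulus at most $2t$. For empty $A$, use the zero vector. This produces a sparse $t$-net, and we may take
$$E_t=C\ell^C\Big(1+\frac{m/M+m^{-\gamma}}t\Big).$$
For $t<1/M$ we have $tE_t\lesssim M^{-\gamma/(1+\gamma)}$. Substituting into (6) proves (4) at depth $L+1$.

**Step 3. The global bound.** Apply (5) with $A=\Omega$, $J=m^2$, $t=\epsilon$ and $m\asymp\epsilon^{-1/(2+\gamma_L)}$. The resulting exponent is $2/(2+\gamma_L)=\alpha_L$. ∎

### A.4 Proof of Theorem 1: lower bound

For a finite set $\Lambda\subset\mathbb Z^d$, let
$$G_\Lambda(x)=|\Lambda|^{-1/2}\sum_{k\in\Lambda}g_ke^{2\pi ik\cdot x},$$
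where the $g_k$ are independent standard complex Gaussians. We prove the following statement by induction on $L$.

**(P$_L$)** *For each integer $m\ge1$ there is $\Lambda\subset\mathbb Z^d\cap[-m,m]^d$ with $|\Lambda|\ge cm^d$ and*
$$\mathbb P\big(\|G_\Lambda\|_{(L)}\le Cm^{s_L}\big)\ge e^{-C|\Lambda|}.$$

Only large $m$ matter, since $\Lambda=\{0\}$ works for bounded $m$. Lemma 6 and $\mathbb E\|G_\Lambda\|_2^2=1$ give (P$_1$), with $\Lambda$ the full box. For $d=1$ this gives every (P$_L$), because the classes are nested.

**Step 1. Adding a uniform bound.** Each $G_\Lambda(x)$ is a standard complex Gaussian, so $|G_\Lambda(x)|\le1$ with probability at least $1/2$. By Lemma 5(b), imposing this at $(4m)^d$ grid points forces $\|G_\Lambda\|_\infty\le3^d$. All the events involved are closed, symmetric and convex. So (P$_L$) and Lemma 7 give
$$\mathbb P(G_\Lambda\in\mathcal K)\ge e^{-C|\Lambda|},\qquad\mathcal K=\{G:\|G\|_{(L)}\le Cm^{s_L},\ \|G\|_\infty\le C\}.\tag{7}$$

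**Step 2. Induction for $d\ge3$.** Write $s=s_L>2$. Given a large $M$, put
$$m=\lfloor(M/4)^{2/s}\rfloor,\qquad R=\lfloor m^{s/2-1}\rfloor,$$
and take $\Lambda$ from (P$_L$). The sets $3m\nu+\Lambda$, for $\nu\in\{1,\dots,R\}^d$, are disjoint. Their union $\Lambda'$ lies in $[-M,M]^d$ and has $R^d|\Lambda|\asymp M^d$ elements. We can write
$$G_{\Lambda'}(x)=R^{-d/2}\sum_\nu e^{6\pi im\nu\cdot x}\,G_\nu(x),$$
where the $G_\nu$ are independent copies of $G_\Lambda$. By (7), they all lie in $\mathcal K$ with probability at least $e^{-C|\Lambda'|}$.

By Lemma 5(c), each exponential has $(L)$-norm at most $C(mR)^2\le Cm^s$. On the event just described, Proposition 3 gives
$$\|G_{\Lambda'}\|_{(L+1)}\le CR^{d/2}m^s\le CM^{2+d/2-d/s}=CM^{s_{L+1}}.$$

**Step 3. Induction for $d=2$.** Now $2<s=s_L\le5/2$. Put
$$m=\lfloor(M/9)^{1/(s-1)}\rfloor,\qquad R=\lfloor m^{s-2}\rfloor\le m,\qquad\xi_j=(3m,\ j\lceil3m/R\rceil)\quad(1\le j\le R).$$
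Then $\|\xi_j\|_\infty\le4m$. Consider the points $k\xi_j$ with $R\le k<2R$. Two of them with different $k$ differ by at least $3m$ in the first coordinate. Two with the same $k$ and different $j$ differ by at least $3m$ in the second. So the sets $k\xi_j+\Lambda$ are disjoint. Their union $\Lambda'$ lies in $[-M,M]^2$ and has $R^2|\Lambda|\asymp M^2$ elements.

Let $G_{j,k}$ be the independent copies of $G_\Lambda$ attached to these sets, and put
$$P_j(x,t)=R^{-1/2}\sum_{k=R}^{2R-1}e^{2\pi ikt}G_{j,k}(x).$$
For fixed $t$, the function $P_j(\cdot,t)$ has the law of $G_\Lambda$. Apply Lemma 5(a) in the variable $t$, with $\psi=\psi_{2R}$ and $t_l=l/(8R)$. This gives
$$G_{\Lambda'}(x)=R^{-1/2}\sum_{j=1}^RP_j(x,\xi_j\cdot x)=R^{-1/2}\sum_{j=1}^R\sum_{l=1}^{8R}P_j(x,t_l)\,\psi(\xi_j\cdot x-t_l).$$
By (7) and Lemma 7, all $8R^2$ functions $P_j(\cdot,t_l)$ lie in $\mathcal K$ with probability at least $e^{-C|\Lambda'|}$.

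By Lemma 5, each factor $\psi(\xi_j\cdot x-t_l)$ is bounded by $3$ and has $(L)$-norm at most $Cm^2R\le Cm^s$. On the event just described, Proposition 3 gives
$$\|G_{\Lambda'}\|_{(L+1)}\le CR^{3/2}m^s\le CM^{(5s-6)/(2s-2)}=CM^{s_{L+1}}.$$

**Step 4. Passing to a packing.** Let $\delta=m^{-s_L}$ and $N=|\Lambda|$. Let $\mathcal P$ be a maximal $\eta\delta$-separated subset, in $L^2$, of
$$\{f\in\overline{\mathcal F}_L:\|f\|_\infty\le\delta\}.$$
The real and imaginary parts of a member of $\mathcal K$ lie in $C/\delta$ times this set. Hence $\mathcal K$ is covered by $|\mathcal P|^2$ balls in $L^2$ of radius $C\eta$.

The Gaussian density on $\mathbb C^N$ is at most $\pi^{-N}$. So $G_\Lambda$ falls in any given $L^2$ ball of radius $a$ with probability at most $(a^2N)^N/N!\le(ea^2)^N$. Comparing with (7), and taking $\eta$ to be a small constant, we get
$$\log|\mathcal P|\ge N\ge cm^d.$$
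Distinct $f,f'\in\mathcal P$ satisfy $\|f-f'\|_1\ge\|f-f'\|_2^2/(2\delta)\ge\eta^2\delta/2$. Take the largest $m$ with $\eta^2m^{-s_L}>4\epsilon$. This gives $\log\mathcal N(\mathcal F_L,\epsilon,\|\cdot\|_1)\ge c\epsilon^{-\alpha_L}$. ∎

### A.5 Proof of Theorem 2

Suppose that every member of $\mathcal F_{L+1}$ is within $L^1$ distance $\epsilon$ of $\epsilon^{-\eta}\mathcal F_L$. Theorem 1 then gives
$$c\,\epsilon^{-\alpha_{L+1}}\le\log\mathcal N(\mathcal F_L,\epsilon^{1+\eta},\|\cdot\|_1)\le C\epsilon^{-(1+\eta)\alpha_L}\log^C(1/\epsilon).$$
This is false for small $\epsilon$. If $\mathcal W_L=\mathcal W_{L+1}$, the open mapping theorem would give $\mathcal F_{L+1}\subset C\overline{\mathcal F}_L$, which contradicts the first assertion. ∎

### A.6 Proof of Theorem 3

**Step 1. Trigonometric polynomials.** Let $\ell=\log(2M)$. We show that every 1-periodic trigonometric polynomial $F$ with spectrum in $[-M,M]^d$ satisfies
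$$\|F\|_{(L)}\lesssim M^{s_L}\|F\|_\infty.$$
Lemma 6 gives the case $L=1$. Assume the bound at depth $L$. Write $s=s_L$ and $m=\lceil M^{2/s}\rceil\le M$, and normalize so that $\|F\|_\infty\le1$.

We spread the spectrum of $F$ by a random modulation. With independent uniform signs $\zeta_{j,k}$, let
$$\chi_j(t)=M^{-1/2}\sum_{k=1}^M\zeta_{j,k}e^{2\pi ikt},\qquad\chi(x)=\prod_{j=1}^d\chi_j(x_j).$$
Split the spectrum of $\chi F$ into translates of $\{0,\dots,m-1\}^d$. This gives
$$\chi F=\sum_\nu e^{2\pi im\nu\cdot x}G_\nu,$$
with at most $C(M/m)^d$ terms. Here $\|m\nu\|_\infty\le3M$, and each $G_\nu$ has spectrum in $\{0,\dots,m-1\}^d$. Since $\mathbb E|\chi(x)|^2=1$,
$$F=\sum_\nu\mathbb E\Big[G_\nu\,e^{2\pi im\nu\cdot x}\prod_j\overline{\chi_j(x_j)}\Big].$$

For each of the $d+2$ factors, the $(L)$-norm is $\lesssim m^s$ times the uniform norm. For $G_\nu$ this is the induction hypothesis. For the others it follows from Lemma 5(c), Bernstein's inequality and $M^2\le m^s$. Proposition 3 therefore gives
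$$\|F\|_{(L+1)}\lesssim m^s\sum_\nu\mathbb E\Big[\|G_\nu\|_\infty\prod_j\|\chi_j\|_\infty\Big].$$

For fixed $x$ and $\nu$, we have $G_\nu(x)=\int_\Omega\chi FK$, where $K$ is a modulated Dirichlet kernel with $\|K\|_2=m^{d/2}$. Expand $\chi$. The products $\zeta_{1,k_1}\cdots\zeta_{d,k_d}$ are orthonormal, so Bessel's inequality gives
$$\mathbb E|G_\nu(x)|^2\le M^{-d}\|FK\|_2^2\le(m/M)^d.$$
Khintchine's inequality, applied to the $d$ families of signs in turn, then gives
$$(\mathbb E|G_\nu(x)|^q)^{1/q}\le Cq^{d/2}(m/M)^{d/2}\qquad(q\ge2).$$
It also gives $(\mathbb E|\chi_j(t)|^q)^{1/q}\le C\sqrt q$.

Take $q=d+1+\log M$. By Lemma 5(b), the uniform norms are controlled by at most $(4M)^d$ point values, so they obey the same moment bounds up to constants. Hölder's inequality shows that each expectation in the sum is $\lesssim(m/M)^{d/2}$. Thus
$$\|F\|_{(L+1)}\lesssim m^s(M/m)^{d/2}\asymp M^{s_{L+1}}.$$

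**Step 2. Upper bounds.** Extend $f$, with $\|f\|_{C^\beta}\le1$, to a 2-periodic function of bounded $C^\beta$ norm. Jackson's theorem gives 2-periodic trigonometric polynomials $T_j$ of degree at most $2^j$ with $\|f-T_j\|_\infty\le C2^{-j\beta}$. Step 1 applies to them, because composition with $x\mapsto x/2$ maps $\mathcal F_L$ into itself. Hence
$$\|T_0\|_{(L)}\le C,\qquad\|T_j-T_{j-1}\|_{(L)}\le Cj^C2^{j(s_L-\beta)}.$$
For $\beta>s_L$ these bounds are summable, which proves the embedding. For $\beta<s_L$ they give $\|T_j\|_{(L)}\le Cj^C2^{j(s_L-\beta)}$. Taking the largest $j$ for which this is at most $V$ proves the upper bound on the error.

**Step 3. Lower bound.** The unit ball of $C^\beta(\Omega)$ has $L^1$ entropy at least $c\epsilon^{-d/\beta}$ for small $\epsilon$ (Clements, 1963). Suppose it lies within $L^1$ distance $\epsilon$ of $V\mathcal F_L$. For any $a$ with $\alpha_L<a<d/\beta$, Theorem 1 gives $c\epsilon^{-d/\beta}\le C(V/\epsilon)^a$. Thus $\epsilon\ge cV^{-\beta/(d/a-\beta)}$. Since $a$ may be taken arbitrarily close to $\alpha_L$, the result follows. ∎

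### A.7 Proof of Theorem 4

We use the following standard result (Wainwright, 2019, Chapters 13 and 14). Suppose a convex class is bounded by one, contains the regression function, and has entropy at most $A\epsilon^{-a}$ in the supremum norm, where $0<a<2$. Then least squares has risk at most $C_{A,a}n^{-2/(2+a)}$ under every design distribution. By Theorem 1, this applies for every $a\in(\alpha_L,2)$.

For the lower bound, take the packing $\mathcal P$ from Step 4 of A.4. It has log-cardinality at least $cm^d$, and its members are $cm^{-s_L}$-separated in $L^2$. The corresponding laws of the sample have pairwise Kullback–Leibler divergence at most $2nm^{-2s_L}$. Let $m=\lceil Cn^{1/(2s_L+d)}\rceil$ with $C$ large. Fano's inequality gives worst-case risk at least $cm^{-2s_L}\asymp n^{-2/(2+\alpha_L)}$. ∎

## B Supporting lemmas

**Definition 3 (Barycentric operator).** A barycentric operator with a finite node set $Z\subset\mathbb R^d$ has the form
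$$If(x)=\sum_{z\in Z}\lambda_z(x)f(z),\qquad x\in\Omega,$$
where $\lambda(x)$ is a probability vector with $\sum_z\lambda_z(x)z=x$. No regularity in $x$ is required.

The next lemma adapts the polytope approximation method of Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 1.** *Fix $K\ge1$. There are $B,C,M_0\ge1$, depending only on $K$ and $d$, with the following property. For each integer $M\ge M_0$ there is a family $\mathcal I_M$ of at most $\exp(CM^d\log M)$ barycentric operators, each with at most $CM^d$ nodes in $[-B,B]^d$, such that:*

*(a) every $I\in\mathcal I_M$ satisfies $\sum_z\lambda_z(x)|z-x|^2\le CM^{-2}$ on $\Omega$;*

*(b) for every convex $K$-Lipschitz $U$ on $\mathbb R^d$, some $I\in\mathcal I_M$ satisfies $IU-U\le CM^{-2}$ on $\Omega$.*

*Proof.* Let $h=1/M$, $\rho=K+\sqrt d+2$ and $\Phi(x)=U(x)-U(0)+|x|^2/2$. For each $y\in h\mathbb Z^d$ with $|y|\le2\rho+K+\sqrt d$, let $z_y$ minimize $\Phi(z)+|z-y|^2/2$. Then $y-z_y\in\partial\Phi(z_y)$. There are at most $CM^d$ points $z_y$, and they lie in a fixed bounded set.

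Given $p$ with $|p|\le\rho$, let $w$ minimize $\Phi(w)-p\cdot w$. Then $|w|\le\rho+K$. Choose a grid point $y$ within $\sqrt d\,h$ of $w+p$, and put $z=z_y$ and $q=y-z$. Since $q\in\partial\Phi(z)$,
$$\Phi(z)-\Phi(w)-p\cdot(z-w)\le(q-p)\cdot(z-w)\le\tfrac14|y-w-p|^2\le dh^2.$$

Round the points $z_y$ to $h^2\mathbb Z^d$, and call the resulting set $Z$. For $z\in Z$, let $u_z$ be $\Phi(z)$ rounded up to a multiple of $h^2$. As $U$ varies, there are at most $\exp(CM^d\log M)$ possible pairs $(Z,u)$.

Fix $x\in\Omega$ and consider the concave function $Q(p)=\min_{z\in Z}\{u_z-p\cdot(z-x)\}$. The function $\Phi$ is uniformly Lipschitz on bounded sets, so the previous display gives
$$Q(p)\le\min_{w\in\mathbb R^d}\{\Phi(w)-p\cdot(w-x)\}+Ch^2\qquad(|p|\le\rho).$$
Taking $w=x$ shows that $Q\le\Phi(x)+Ch^2$ on this ball. For $|p|=\rho$, taking $w=x+p/\rho$ shows that $Q(p)\le\Phi(x)-1+Ch^2$. This is less than $\Phi(x)$ once $M\ge M_0$.

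On the other hand, any $p_0\in\partial\Phi(x)$ has $|p_0|<\rho$ and $Q(p_0)\ge\Phi(x)$. By concavity, the maximum of $Q$ over $\mathbb R^d$ is attained inside the ball. Linear programming duality now gives
$$\min\Big\{\sum_z\lambda_zu_z:\ \lambda\ge0,\ \sum_z\lambda_z=1,\ \sum_z\lambda_zz=x\Big\}=\max_pQ(p)\le\Phi(x)+Ch^2.$$

Choose a minimizer $\lambda(x)$ that depends only on $(Z,u,x)$. The resulting operator satisfies
$$\big(IU(x)-U(x)\big)+\tfrac12\sum_z\lambda_z(x)|z-x|^2=I\Phi(x)-\Phi(x)\le Ch^2.$$
Both terms on the left are nonnegative. Let $\mathcal I_M$ consist of the operators that arise in this way. ∎

**Definition 4 (Fat shattering).** A class $T\subset\mathbb R^X$ $\gamma$-shatters $S\subset X$ if there is $w\in\mathbb R^S$ with the following property: for each $\zeta\in\{\pm1\}^S$, some $u^\zeta\in T$ satisfies $\zeta_x(u^\zeta_x-w_x)\ge\gamma$ on $S$. The largest size of such a set is $\operatorname{fat}_\gamma(T)$.

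Write $\langle\zeta,u\rangle=\sum_{x\in S}\zeta_xu_x$. If $S$ is $\gamma$-shattered, then $\langle\zeta,u^\zeta-u^{-\zeta}\rangle\ge2\gamma|S|$. Hence
$$\gamma|S|\le\sup_{u\in T}|\langle\zeta,u\rangle|\quad\text{for every }\zeta\in\{\pm1\}^S.\tag{8}$$

**Lemma 2** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *If $X$ is finite and nonempty, $T\subset[-1,1]^X$ and $0<\epsilon\le1$, then*
$$\log\mathcal N(T,\epsilon,\|\cdot\|_\infty)\le C\big(1+\operatorname{fat}_{\epsilon/4}(T)\big)\log^2(2|X|/\epsilon).$$

**Definition 5 (Sparse net).** Let $S$ be finite and $\mathcal R\subset[-1,1]^S$. A sparse $t$-net is a set that contains, for each $r\in\mathcal R$, a vector $r^t$ with $\|r-r^t\|_\infty\le3t$ and support in $\{x:|r_x|>t\}$. We write $n_t(r)=|\{x\in S:|r_x|>t\}|$.

An ordinary $t$-cover in $\|\cdot\|_\infty$ becomes a sparse $t$-net when all entries of modulus at most $2t$ in its centers are set to zero.

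**Lemma 3.** *Let $\tau=2^{-k}$ with $k\ge1$, and let $t$ range over $2^{-1},\dots,2^{-k}$. Suppose $\mathcal R$ has sparse $t$-nets of log-cardinality at most $E_t$, where $E_t\ge k$ and $E_t$ is nonincreasing in $t$. Then there is $\zeta\in\{\pm1\}^S$ such that, for every $r\in\mathcal R$,*
$$|\langle\zeta,r\rangle|\le3\tau|S|+30\sum_t t\sqrt{E_t\,n_t(r)}.$$

*Proof.* Put $r^1=0$ and write
$$r=(r-r^\tau)+\sum_t(r^t-r^{2t}).$$
The first term contributes at most $3\tau|S|$. The vector $u=r^t-r^{2t}$ takes at most $e^{2E_t}$ values and satisfies $|u|\le9t\sqrt{n_t(r)}$.

For uniformly random signs, Hoeffding's inequality gives
$$\mathbb P\big(|\langle\zeta,u\rangle|>\sqrt{10E_t}\,|u|\big)\le2e^{-5E_t}.$$
The sum of these probabilities over all $u$ and $t$ is at most $2ke^{-3k}<1$. Choose $\zeta$ outside all of these events. ∎

**Lemma 4.** *Let $d=2$, let $\varphi$ have a $K$-Lipschitz control, and let $m\le M$ be powers of two with $M\ge2$. At most $64Km/(Mt)$ of the $m$-squares contain a point $x\in\Gamma_M$ with $|D_M\varphi(x)|>t$.*

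*Proof.* Let $U$ be the control. For an $m$-square $Q$ with lower left corner $a$, put
$$\omega_Q=\sum_{j=1}^2\big[U(a+4e_j/m)+U(a-4e_j/m)-2U(a)\big].$$
Along each grid line in direction $e_j$, the sum of the $j$th brackets telescopes to at most eight increments, each of size at most $4K/m$. There are $m$ lines in each direction, so $\sum_Q\omega_Q\le64K$.

Let $u\ge0$ be $U$ minus a supporting affine function at $a$. Then $\omega_Q$ is the sum of the values of $u$ at the four points $a\pm4e_j/m$. By convexity, $u\le\omega_Q$ on the $\ell_1$ ball of radius $4/m$ about $a$.

For $x\in Q$ and $\|z\|_\infty\le1/M$, the points $x\pm(M/m)z$ lie in this ball. Convexity then gives
$$\tfrac12\big[U(x+z)+U(x-z)\big]-U(x)\le\frac mM\,\omega_Q.$$
For $x\in\Gamma_M\cap Q$, the quantity $\Pi_{M/2}U(x)-U(x)$ is an average of such expressions. Since $\Pi_{M/2}$ is barycentric, (1) gives $|D_M\varphi(x)|\le(m/M)\omega_Q$. The count follows from Markov's inequality. ∎

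**Lemma 5.** *All trigonometric polynomials here have period one.*

*(a) For each $n\ge1$ there is a real trigonometric polynomial $\psi_n$ such that every trigonometric polynomial $P$ of degree at most $n$ satisfies*
$$P(t)=\sum_{l=1}^{4n}P\big(\tfrac l{4n}\big)\,\psi_n\big(t-\tfrac l{4n}\big).$$
*Moreover, $\sum_l|\psi_n(t-\frac l{4n})|\le3$ and $\int_0^1|\psi_n''|\le Cn$.*

*(b) If the spectrum of $F$ lies in $[-n,n]^d$, then $\|F\|_\infty$ is at most $3^d$ times the maximum of $|F|$ on the uniform grid of $(4n)^d$ points.*

*(c) If $\psi\in C^2(\mathbb R)$ is 1-periodic and $\xi\in\mathbb Z^d$, then*
$$\|\psi(\xi\cdot x)\|_{(1)}\le C\Big(\|\psi\|_\infty+\|\xi\|_1^2\int_0^1|\psi''|\Big).$$

*Proof.* Let $F_n\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|k|/n)_+$. Put $\psi_n=(2F_{2n}-F_n)/(4n)$. The coefficients of $2F_{2n}-F_n$ equal one for $|k|\le n$. The $4n$-point rule integrates trigonometric polynomials of degree below $4n$ exactly. This gives the identity and the bound on the sum. Since $\int|\psi_n|\le3/(4n)$, Bernstein's inequality in $L^1$ gives the bound on $\psi_n''$. Part (b) follows by applying (a) in each variable.

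For (c), we may assume that $\psi$ is real and $\xi\ne0$. Put $g(t)=\psi(\|\xi\|_1t)$ and $t=\xi\cdot x/\|\xi\|_1\in[-1,1]$. Then
$$g(t)=g(-1)+g'(-1)\,\sigma(t+1)+\int_{-1}^1g''(b)\,\sigma(t-b)\,db.$$
Each $\sigma(t-b)$ has $(1)$-norm at most $2$. Periodicity gives $\|\psi'\|_\infty\le\int_0^1|\psi''|$ and $\int_{-1}^1|g''|=2\|\xi\|_1^2\int_0^1|\psi''|$. ∎

**Lemma 6.** *A 1-periodic trigonometric polynomial $F$ with spectrum in $[-m,m]^d$, $m\ge1$, satisfies $\|F\|_{(1)}\le Cm^{(d+3)/2}\|F\|_2$.*

*Proof.* Mao et al. (2024, Theorem 1) prove the following for functions on the Euclidean unit ball. The unit ball of the Sobolev space $H^{(d+3)/2}$ lies in a constant multiple of the closed absolutely convex hull of
$$\{\sigma(\omega\cdot x+b):|\omega|=1,\ |b|\le1\}.$$
The $L^2$ closure and the uniform closure agree, because these functions are uniformly Lipschitz. Apply this result to the real and imaginary parts of $y\mapsto F(2\sqrt d\,y)$. Their Sobolev norms on the ball are at most $Cm^{(d+3)/2}\|F\|_2$. Then substitute $y=x/(2\sqrt d)$. ∎

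**Lemma 7** (Gaussian correlation inequality; Royen, 2014). *If $\mu$ is a centered Gaussian measure on $\mathbb R^n$ and $K_1,\dots,K_k$ are closed symmetric convex sets, then*
$$\mu\Big(\bigcap_jK_j\Big)\ge\prod_j\mu(K_j).$$
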